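# Projection-Free and Matrix-Free Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the regret rates obtained from self-concordant barriers for bandit convex optimization with smooth losses can be reached with neither projections nor matrices. Our algorithms work on any convex body in $\mathbb R^n$ given by a linear optimization oracle. They make at most $T$ oracle calls in $T$ rounds and use $\tilde O(n)$ memory and amortized time per round. For smooth convex losses the expected regret is $\tilde O(nT^{2/3})$. For smooth and strongly convex losses it is $\tilde O(\mathrm{poly}(n)\sqrt T)$, which is minimax optimal in $T$ up to logarithms. To our knowledge, the best earlier exponents for matrix-free methods were $3/4$ and $2/3$, even with projections allowed.

## 1 Introduction

In bandit convex optimization (BCO), a learner repeatedly picks a point of a convex set $\mathcal K\subset\mathbb R^n$ and sees only the value of the current loss at that point. Its regret is its total loss minus that of the best fixed point.

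Two operations make BCO algorithms expensive in high dimension: projecting onto $\mathcal K$, and maintaining an $n\times n$ matrix that shapes the exploration. Chen, Zhang and Karbasi (2018) asked what can be achieved without either. With one linear optimization per round and a few vectors of memory, they obtained regret $O(nT^{4/5})$. Garber and Kretzu (2020, 2021) improved the exponent to $3/4$, and to $2/3$ for strongly convex losses. These are also the exponents of projected one-point gradient descent, so the cost of giving up projections was eliminated.

The cost of giving up matrices remained. For smooth losses, Saha and Tewari (2011) reach $\tilde O(T^{2/3})$. With strong convexity as well, Hazan and Levy (2014) reach $\tilde O(\sqrt T)$, matching the lower bound of Shamir (2013). Both explore on the Dikin ellipsoid of a barrier, for a geometric reason. Exploring on a sphere of radius $\delta$ costs only $\delta^2$ in curvature, but it costs $\delta$ to keep the sphere inside $\mathcal K$. To profit from smoothness, exploration must follow the local shape of $\mathcal K$, and an ellipsoid describing that shape takes about $n^2$ numbers to store.

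We show that this shape never has to be stored. Table 1 gives the resulting rates.

| Losses | Barrier | Projection, no matrices | Neither (earlier) | Neither (**this work**) |
|---|---|---|---|---|
| Smooth | $T^{2/3}$ ᵃ | $T^{3/4}$ ᵇ | $T^{3/4}$ ᶜ | $T^{2/3}$ |
| Smooth, strongly convex | $T^{1/2}$ ᵈ | $T^{2/3}$ ᵉ | $T^{2/3}$ ᶠ | $T^{1/2}$ |

*Table 1: Adversarial bandit regret on general convex bodies, showing only the power of $T$. (a) Saha and Tewari (2011). (b) Flaxman et al. (2005). (c) Garber and Kretzu (2020). (d) Hazan and Levy (2014). (e) Agarwal et al. (2010). (f) Garber and Kretzu (2021).*

### Our Contributions

**Barrier rates from vector operations.** Theorem 1 gives regret $\tilde O(nT^{2/3})$ for smooth losses. It has the same powers of $n$ and $T$ as the Saha–Tewari bound for a general body, with an additional dependence on the aspect ratio of $\mathcal K$. Its power of $T$ also equals that of the projection-free algorithm of Hazan and Minasyan (2020), which needs full information. Theorems 2 and 3 give the minimax rate $\sqrt T$ under strong convexity.

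**Techniques.** Our algorithms compute a few well-shaped exploration directions at considerable cost, and then keep them for a long epoch. Freezing the learner for so long would ordinarily cause too much regret. We cancel this cost by betting along the same directions during the epoch. The bets earn a quadratic term that pays for the stability term of the frozen learner.

For smooth losses, the directions come from a decomposition of the identity into resolvents of the Hessian of a perturbed leader. For strongly convex losses, the perturbation is drawn from a Gibbs measure built from the support function of $\mathcal K$. Integration by parts then gives a gradient estimator without any inversion.

## 2 Preliminaries

### 2.1 Notation

Let $B^n$ be the Euclidean unit ball. The oracle returns $a(z)\in\arg\max_{x\in\mathcal K}\langle z,x\rangle$, and hence also the support function $h(z)=\langle z,a(z)\rangle$. For almost every $z$ we have $a(z)=\nabla h(z)$. The letter $\zeta$ denotes a standard Gaussian vector. We count real arithmetic operations and scalar random draws at unit cost, and $\tilde O$ hides universal constants and logarithms.

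Put $\ell=\lceil\ln^2T\rceil$ and $\|X\|_{(\ell)}=(\mathbb E\|X\|^\ell)^{1/\ell}$. Martingale differences satisfy
$$\Big\|\sum_kX_k\Big\|_{(\ell)}^2\le\ell\sum_k\|X_k\|_{(\ell)}^2.\tag{1}$$
This is due to Rio (2009) for scalars. The vector case follows by taking the inner product with an independent Gaussian.

In the proofs, $T$ exceeds a universal constant and all problem parameters and their reciprocals are at most $T$. Otherwise the bounds are trivial. A quantity is *negligible* if it is at most $T^{O(1)}e^{-\Omega(\ell)}$. An event is *typical* if it fails with negligible probability. By Markov's inequality, $\|X\|\le3\|X\|_{(\ell)}$ is typical.

All our random variables have second moments $T^{O(1)}$. By Cauchy–Schwarz, an inequality that holds on a typical event therefore holds in expectation up to a negligible term. We omit such terms, which add $O(1)$ to the regret in total.

### 2.2 Bandit Convex Optimization

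The convex losses $f_1,f_2,\dots$ are fixed in advance. In round $t$ the learner plays $y_t\in\mathcal K$ and observes $f_t(y_t)$. The regret is
$$\mathcal R_T=\sum_{t\le T}f_t(y_t)-\min_{u\in\mathcal K}\sum_{t\le T}f_t(u).$$

We assume that $rB^n\subseteq\mathcal K\subseteq B^n$ and that, on $\mathcal K$,
$$|f_t|\le1,\qquad\|\nabla f_t\|\le1,\qquad\nabla f_t\text{ is 1-Lipschitz}.$$
This is a normalization. If the outer radius is $R$ and the three bounds are $M,G,\beta$, divide points by $R$ and losses by $M+GR+\beta R^2$. We call $f$ *$\alpha$-strongly convex* if $f-\frac\alpha2\|\cdot\|^2$ is convex, and we may take $\alpha\le1/2$.

### 2.3 Smoothing

The first algorithm uses the Gaussian smoothing $\Phi(\theta)=\mathbb E\,h(\theta+\zeta)$, the potential of follow-the-perturbed-leader (Abernethy et al., 2014). It is convex and $h\le\Phi\le h+\sqrt n$. Its derivatives are
$$\nabla\Phi(\theta)=\mathbb E\,a(\theta+\zeta),\qquad H=\nabla^2\Phi(\theta)=\mathbb E[a(\theta+\zeta)\zeta^\top],$$
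so that $0\preceq H\preceq I$.

**Lemma 1.** *If $\|\Delta\|\le\ell^{-1/2}$, then up to a negligible term*
$$\Phi(\theta+\Delta)\le\Phi(\theta)+\langle\nabla\Phi(\theta),\Delta\rangle+2\Delta^\top H\Delta.$$

*Proof.* Integrate out the part of $\zeta$ orthogonal to $\Delta$. Along the line through $\theta$ in direction $\Delta$, the function $\Phi$ is then the convolution of the normal density $\varphi$ with a convex 1-Lipschitz function $k$. Its second derivative at distance $t$ is $\int\varphi(s-t)\,k''(ds)$, where the measure $k''$ has mass at most 2. Let $|t|\le\ell^{-1/2}$. Then $\varphi(s-t)\le e\varphi(s)$ for $|s|\le\sqrt\ell$, and $\varphi(s-t)$ is negligible for other $s$. Taylor's formula finishes the proof. ∎

### 2.4 Betting Along a Segment

A *bettor* with parameters $b>0$ and $L$ receives numbers $d_1,\dots,d_L$. It starts from $\lambda_1=0$, and $\lambda_{t+1}$ is the point of $[-1,1]$ nearest to $\lambda_t-(d_t+2b\lambda_t)/(2bL)$.

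**Lemma 2.** *If $D=\sum_td_t$ satisfies $|D|\le4bL$, then*
$$\sum_t(\lambda_td_t+b\lambda_t^2)\le-\frac{D^2}{8bL}+\frac{\sum_td_t^2}{2bL}+2b.$$

*Proof.* The bettor is online gradient descent on the functions $\lambda d_t+b\lambda^2$ with step $1/(2bL)$. By the standard bound (Zinkevich, 2003), for every $\lambda\in[-1,1]$ the left side is at most
$$\lambda D+2bL\lambda^2+\frac1{4bL}\sum_t(d_t+2b\lambda_t)^2.$$
Take $\lambda=-D/(4bL)$. ∎

## 3 Algorithms and Main Results

### 3.1 Smooth Losses

The learner keeps a vector $\theta$ and plays near $\nabla\Phi(\theta)$. Reweighting the oracle's answers moves this point by $Hw$, for any short vector $w$, without leaving $\mathcal K$. The eigenvalues of $H$ can have very different sizes, so we use one direction for each dyadic scale.

We may assume $n(r/T)^{1/3}\le r$, since Theorem 1 is trivial otherwise. Let $\mu=2^{-J}$ be the largest power of two not exceeding $n(r/T)^{1/3}$. Set $\mu_{-1}=1$, $\mu_j=2^{-j}$ for $0\le j\le J$, and $\mu_{J+1}=\mu$. Also set
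$$\rho_j=\sqrt{\frac\mu{\mu_j}},\quad\sigma=\frac1{\ell^3\sqrt n},\quad N=\Big\lceil\frac{\ell^6\sqrt n}{\mu^2}\Big\rceil,\quad L=4\ell N,\quad\eta=\frac{\sigma^4}{96\ell L}.$$

The subroutine $\mathrm{Solve}(\xi,c)$ estimates $c(H+cI)^{-1}\xi$. From $w^0=0$ it makes $2N$ steps
$$w^{k+1}=w^k-N^{-1/2}\big[c(w^k-\xi)+\langle\zeta^k,w^k\rangle\,a(\theta+\zeta^k)\big]$$
with fresh Gaussians, and it returns the average of $w^N,\dots,w^{2N-1}$.

**Algorithm 1 (smooth losses).** Start from $\theta=0$ and run $\lfloor T/L\rfloor$ epochs as follows. Play $0$ in any remaining rounds.

1. Draw independent $\xi_0,\dots,\xi_{J+1}\sim\mathcal N(0,\sigma^2I)$.
2. Let $w_j=\mathrm{Solve}(\xi_j,\mu_j)$ for $0\le j\le J$. Let $w'_0=\xi_0$ and $w'_j=\mathrm{Solve}(\xi_j,\mu_{j-1})$ for $1\le j\le J+1$.
3. Draw $\zeta_1,\dots,\zeta_N$ one at a time, put $a_k^\pm=a(\theta\pm\zeta_k)$, and accumulate
$$\hat x=\frac1N\sum_k\frac{a_k^++a_k^-}2,\qquad v_j=\frac1N\sum_k\langle\zeta_k,w_j\rangle\frac{a_k^+-a_k^-}2\quad(j\le J).$$
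Let $v_{J+1}=\mu\xi_{J+1}$.
4. If $\|\xi_{J+1}\|>1$, or $\sum_j|\langle\zeta_k,w_j\rangle|>1$ for some $k$, play $0$ for $L$ rounds and end the epoch.
5. For each $j$, start a bettor $\lambda_{t,j}$ with parameters $3\mu_j$ and $L$. In each of $L$ rounds, choose $y$ by a fair coin from the two options below. Play $y_t=y/(1+\mu/r)$ and pass $d_{t,j}$ to bettor $j$.
   - *Probe:* take $y=\hat x+\sum_js_j\rho_jv_j$ with fresh random signs $s_j$, and $d_{t,j}=2s_jf_t(y_t)/\rho_j$.
   - *Bet:* take $y=\hat x+\sum_j\lambda_{t,j}v_j$ and $d_{t,j}=0$.
6. With $D_j=\sum_td_{t,j}$, update $\theta\leftarrow\theta-\eta\sum_jD_jw'_j/(\sigma^2\mu_{j-1})$.

**Theorem 1 (proof in Section 4).** *Algorithm 1 plays only points of $\mathcal K$. It makes at most $T$ oracle calls, stores $O(n\log T)$ numbers, and performs $\tilde O(nT)$ other operations. Its regret satisfies*
$$\mathbb E[\mathcal R_T]=\tilde O\big(n\,(T/r)^{2/3}\big).$$

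### 3.2 Smooth and Strongly Convex Losses

To reach $\sqrt T$, we adapt the perturbation itself to $\mathcal K$. Let $q=1+1/\ell$ and let $\tau$ range over $\{\pm q^j:0\le j\le\ell\}$. Give $\pm q^j$ weights $p_\tau$ proportional to $2^{-j}$ and summing to one. Thus $1\le|\tau|\le3/q$ and $\sum_\tau p_\tau\tau=0$.

For a horizon $T$ that is a power of two, set
$$\eta=\frac r{\alpha\sqrt T},\qquad S=\frac{\alpha\eta T}8,\qquad\nu=n\ell^3,\qquad\Gamma=\ell^3\nu^2,\qquad\delta=\sqrt{\frac\nu S}.$$
Let $L$ be the largest power of two not exceeding $1/(288\eta\Gamma\delta)$, and set
$$\mu=\frac{\ell^5}L,\qquad\epsilon=\frac{\mu S}{r^2},\qquad\kappa=9\eta L\delta^2.$$
Substitution gives $\epsilon=\tilde O(n^{5/2}\alpha^{-1}r^{-1/2}T^{-1/4})$. Hence there is $T_0=\tilde O(n^{10}\alpha^{-4}r^{-2})$ such that $T\ge T_0$ implies
$$\epsilon\le\tfrac14,\qquad\delta\le1,\qquad\kappa\le\tfrac12,\qquad S\le L\le T.$$

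A configuration $\omega=(\omega_0,(\omega_\tau)_\tau)$ consists of $2\ell+3$ vectors in $\mathbb R^n$. Define
$$\chi=\frac{\omega_0}{\sqrt\mu},\qquad z_\tau=p_\tau(\theta+\tau\chi)+\sqrt{Sp_\tau}\,\omega_\tau,\qquad W_\theta(\omega)=\sum_\tau h(z_\tau)+\frac12\|\omega\|^2.$$
Let $\pi_\theta$ have density proportional to $e^{-W_\theta}$.

A *Gibbs step* of size $\gamma$ for a density proportional to $e^{-W}$ first draws $c\sim\mathcal N(\omega,\gamma I)$. It then draws the new $\omega$ from the density proportional to $\exp(-W(\omega)-\|\omega-c\|^2/(2\gamma))$. Appendix A implements the sampling below, with negligible error, using at most $L/2$ oracle calls per epoch.

**Algorithm 2 (smooth and strongly convex losses).** Given $x_0\in\mathcal K$, start from $\theta=Sx_0$ and run $T/L$ epochs.

1. Draw $\omega\sim\pi_\theta$. This fixes $\chi$ for the epoch.
2. Keeping $\omega_0$ fixed, make $\lceil4\ell S\rceil$ Gibbs steps of size $1/(4\ell S)$ in the other coordinates. Let $\bar a_\tau$ be the average of $a(z_\tau)$ over these steps, and put
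$$m=\sum_\tau p_\tau\bar a_\tau,\qquad v=\frac13\sum_\tau p_\tau\tau\,\bar a_\tau.$$
3. Start a bettor $\lambda_t$ with parameters $\delta$ and $L$. In each of $L$ rounds, draw a random sign $s$, take one of the options below, and pass $d_t$ to the bettor. Values $d_t,d'_t$ not specified are zero.
   - With probability $\frac12$, play $y_t=m+\lambda_tv$.
   - With probability $\frac12-\epsilon$, play $y_t=m+sv$ and set $d_t=sf_t(y_t)/(\frac12-\epsilon)$.
   - With probability $\epsilon$, play $y_t=(1-\delta)m+s\delta r\chi/\|\chi\|$ and set $d'_t=sf_t(y_t)\mu\|\chi\|/(\epsilon\delta r)$.
4. With $Z=\sum_t(3d_t+d'_t)$, update $\theta\leftarrow(1-\kappa)\theta+\kappa Sm-\eta Z\chi$.

Return the average $\bar m$ of the points $m$.

**Theorem 2 (proof in Section 5).** *Let the losses be $\alpha$-strongly convex and let $T\ge T_0$ be a power of two. Algorithm 2 plays only points of $\mathcal K$ and makes at most $T/2$ oracle calls. For every $u\in\mathcal K$,*
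$$\mathbb E\sum_{t\le T}\big(f_t(y_t)-f_t(u)\big)\le\frac{\alpha T}{16}\|x_0-u\|^2-\frac{\alpha T}8\,\mathbb E\|\bar m-u\|^2+\tilde O\Big(\frac{n^3\sqrt T}{\alpha r}\Big).$$

The distance terms telescope if we double the horizon and start each run from the output of the previous one.

**Algorithm 3 (anytime version).** Start from $x_0=0$. For $k=0,1,2,\dots$, play $x_0$ for $2^k$ rounds if $2^k<T_0$. Otherwise run Algorithm 2 from $x_0$ with horizon $2^k$, and replace $x_0$ by its output.

**Theorem 3 (proof in Appendix B).** *Let the losses be $\alpha$-strongly convex. In its first $T$ rounds, Algorithm 3 makes at most $T$ oracle calls, stores $\tilde O(n)$ numbers, and performs $\tilde O(nT)$ other operations. For every $T$,*
$$\mathbb E[\mathcal R_T]=\tilde O\Big(\frac{n^3\sqrt T}{\alpha r}+\frac{n^{10}}{\alpha^4r^2}\Big).$$

## 4 Proof of Theorem 1

Suppose the test in step 4 is passed and all $|\lambda_j|\le1$. Then $\hat x+\sum_{j\le J}\lambda_jv_j$ is a convex combination of the points $a_k^\pm$. Thus $y\in\mathcal K+\mu B^n\subseteq(1+\mu/r)\mathcal K$, and $y_t\in\mathcal K$. Since $J+2\le\ell$, an epoch makes $(4J+6)N\le L$ oracle calls. The time and memory bounds are immediate.

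From now on, $f_t$ denotes the function $y\mapsto f_t(y/(1+\mu/r))$. It satisfies our assumptions on $\mathcal K+\mu B^n$, and the replacement changes the comparator's total loss by at most $\mu T/r$. For the analysis, extend it to a convex 1-Lipschitz function on $\mathbb R^n$. Fix $u\in\mathcal K$ and one epoch, condition on $\theta$, and write $x=\nabla\Phi(\theta)$.

**Lemma 3.** *Let $\mu\le c\le1$, $P=c(H+cI)^{-1}$ and $w=\mathrm{Solve}(\xi,c)$. Given $\xi$, the norm $\|\mathbb Ew-P\xi\|$ is a negligible multiple of $\|\xi\|$, and*
$$\|w\|_{(\ell)}\le2\|\xi\|,\qquad\|H(w-P\xi)\|_{(\ell)}\le8\ell\|\xi\|/\sqrt N.$$

*Proof.* Put $\gamma=N^{-1/2}$ and $A=I-\gamma(H+cI)$, so that $0\preceq A\preceq(1-\gamma\mu)I$. The recursion reads
$$w^{k+1}-P\xi=A(w^k-P\xi)-\gamma X^k,\qquad X^k=\langle\zeta^k,w^k\rangle a(\theta+\zeta^k)-Hw^k.$$
The $X^k$ are martingale differences with $\|X^k\|_{(\ell)}\le2\sqrt\ell\,\|w^k\|_{(\ell)}$. Hence $\mathbb Ew^k=(I-A^k)P\xi$. Since $\gamma\mu N\ge\ell^3$, the first claim follows.

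By (1),
$$\|w^k-\mathbb Ew^k\|_{(\ell)}\le2\ell\sqrt{\gamma/\mu}\,\max_{i<k}\|w^i\|_{(\ell)}\le\tfrac12\max_{i<k}\|w^i\|_{(\ell)}.$$
Induction gives $\|w^k\|_{(\ell)}\le2\|\xi\|$. Summing the recursion over $N\le k<2N$ gives
$$(H+cI)(w-P\xi)=\frac{w^N-w^{2N}}{\gamma N}-\frac1N\sum_kX^k,$$
and (1) yields the last claim. ∎

Let $P_{-1}=I$. For $0\le j\le J$, let $P_j=\mu_j(H+\mu_jI)^{-1}$ and $M_j=HP_j$, and let $M_{J+1}=\mu I$. Then $\|M_j\|\le\mu_j$. A direct computation gives $P_{j-1}-P_j=P_{j-1}M_j/\mu_{j-1}$ for $0\le j\le J$. Therefore
$$\sum_{j=0}^{J+1}\frac{P_{j-1}M_j}{\mu_{j-1}}=I.\tag{2}$$

Typically $\|\xi_j\|\le\ell^{-5/2}$. Lemma 3 then gives $\|w_j\|\le6\ell^{-5/2}$ and $|\langle\zeta_k,w_j\rangle|\le6\ell^{-2}$ typically, so the test in step 4 is passed. Lemma 3, inequality (1) and the bound $N^{-1/2}\le\mu\ell^{-3}$ also show that typically
$$\begin{gathered}\|\hat x-x\|=O(\sqrt{\ell/N}),\qquad\|v_j-M_j\xi_j\|\le2/\sqrt N,\qquad\|v_j\|\le\mu_j,\\ \|w'_j\|\le1,\qquad\langle w'_j,Hw'_j\rangle\le\mu_{j-1}.\end{gathered}\tag{3}$$

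We next bound the regret of $x$ by the estimate used in step 6.

**Lemma 4.** *Let $\hat g_t=\sum_jd_{t,j}w'_j/(\sigma^2\mu_{j-1})$. Then*
$$\mathbb E\langle\hat g_t,x-u\rangle\ge f_t(x)-f_t(u)-O(\mu).$$

*Proof.* Fix the signs $s_j$, let $y$ be the probe point, and put
$$Y=x+\sum_js_j\rho_jM_j\xi_j.$$
This is a nondegenerate Gaussian with mean $x$, and $\mathbb E\|Y-x\|^2\le n\sigma^2\sum_j\mu\mu_j\le\mu$.

Given all the $\xi_j$, the mean of $y-Y$ is negligible. By (3), typically $\|y-Y\|=O(\ell/\sqrt N)$ and both points lie in the interior of $\mathcal K+\mu B^n$. Smoothness therefore shows that, for typical $\xi$,
$$\mathbb E[f_t(y)\mid\xi]=f_t(Y)+O(\ell^2/N).$$

Given $\xi$, the vector $w'_j$ is independent of $y$ and has mean $P_{j-1}\xi_j$, up to a negligible error. Also $\mathbb E|\langle P_{j-1}\xi_j,x-u\rangle|\le2\sigma$ and $\sum_j(\mu_{j-1}\rho_j)^{-1}\le5/\mu$. Hence
$$\mathbb E\langle\hat g_t,x-u\rangle=\sum_j\frac{s_j\,\mathbb E[f_t(Y)\langle P_{j-1}\xi_j,x-u\rangle]}{\sigma^2\mu_{j-1}\rho_j}+O\Big(\frac{\ell^2}{\sigma\mu N}\Big),$$
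and the error is $O(\mu)$.

Gaussian integration by parts gives $\mathbb E[f_t(Y)\xi_j]=\sigma^2s_j\rho_jM_j\,\mathbb E\nabla f_t(Y)$. By (2), the sum above equals
$$\mathbb E\langle\nabla f_t(Y),x-u\rangle=\mathbb E\langle\nabla f_t(Y),Y-u\rangle-\mathbb E\langle\nabla f_t(Y)-\nabla f_t(x),Y-x\rangle.$$
By convexity and smoothness, this is at least $f_t(x)-f_t(u)-\mu$. ∎

We now bound the loss actually incurred. Condition on steps 1–3, with (3) in force, and let $\bar d_{t,j}$ be the mean of $d_{t,j}$.

The convex hull of the probe points lies within distance $\sum_j\rho_j\mu_j\le5\sqrt\mu$ of $\hat x$. The number $\bar d_{t,j}$ is an average of $\langle\nabla f_t,v_j\rangle$ over points of this hull. Thus
$$|\bar d_{t,j}|\le\mu_j,\qquad|\bar d_{t,j}-\langle\nabla f_t(\hat x),v_j\rangle|\le5\sqrt\mu\,\mu_j.$$
By (1), typically $|D_j|\le L\mu_j+O(\sqrt{\ell L}/\rho_j)\le2L\mu_j$.

A probe has mean $\hat x$, so its expected loss is at most $f_t(\hat x)+13\mu$. For a bet, put $e_t=\sum_j\mu_j|\lambda_{t,j}|$, which satisfies $e_t^2\le3\sum_j\mu_j\lambda_{t,j}^2$. The loss of the bet is at most
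$$f_t(\hat x)+\sum_j\lambda_{t,j}\bar d_{t,j}+5\sqrt\mu\,e_t+\frac{e_t^2}2\le f_t(\hat x)+13\mu+\sum_j\big(\lambda_{t,j}\bar d_{t,j}+3\mu_j\lambda_{t,j}^2\big).$$

Since $\lambda_{t,j}$ is chosen before round $t$, we may replace $\bar d_{t,j}$ by $d_{t,j}$ in expectation. Apply Lemma 2 with $d_{t,j}^2\le4\mu_j/\mu$. Its positive terms sum over $j$ to at most $7\ell/\mu\le L\mu$. Also $\mathbb Ef_t(\hat x)\le f_t(x)+1/N$, because $\mathbb E\hat x=x$. Summing over the epoch, we obtain
$$\mathbb E[\text{loss of the epoch}]\le\sum_tf_t(x)+O(L\mu)-\mathbb E\sum_j\frac{D_j^2}{48L\mu_j}.\tag{4}$$

The update is $\Delta=-\eta\sum_t\hat g_t$. By (3), typically $\|\Delta\|\le2\eta\ell L/\sigma^2\le\ell^{-1/2}$ and
$$2\Delta^\top H\Delta\le\frac{2\ell\eta^2}{\sigma^4}\sum_j\frac{D_j^2}{\mu_j}=\eta\sum_j\frac{D_j^2}{48L\mu_j}.$$
Let $\mathcal P(\theta)=\Phi(\theta)-\langle\theta,u\rangle$. Lemmas 1 and 4 give
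$$\sum_t\big(f_t(x)-f_t(u)\big)\le\frac{\mathcal P(\theta)-\mathbb E\mathcal P(\theta+\Delta)}\eta+O(L\mu)+\mathbb E\sum_j\frac{D_j^2}{48L\mu_j}.\tag{5}$$

The quadratic terms in (4) and (5) cancel. We have $\mathcal P\ge0$ and $\mathcal P(0)\le\sqrt n$, and the leftover rounds cost at most $2L$. Summing over epochs,
$$\mathbb E[\mathcal R_T]\le\frac{\sqrt n}\eta+2L+O\Big(\frac{\mu T}r\Big)=\tilde O\Big(\frac{n^3}{\mu^2}+\frac{\mu T}r\Big)=\tilde O\big(n(T/r)^{2/3}\big).\qquad∎$$

## 5 Proof of Theorem 2

For $|\lambda|\le1$, the point $m+\lambda v=\sum_\tau p_\tau(1+\lambda\tau/3)\bar a_\tau$ lies in $\mathcal K$. The third kind of play is feasible because $rB^n\subseteq\mathcal K$. By Appendix A, we may analyze the algorithm as if its sampling were exact.

**Lemma 5.** *Let $F$ be convex and $\Lambda$-Lipschitz on $\mathbb R^k$, and let $W=F+\frac12\|\cdot\|^2$. Then*
$$0\le-\ln\mathbb Ee^{-F(\zeta)}-\min W\le\sqrt k+k\ln(1+\Lambda).$$
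*If $\omega$ has density proportional to $e^{-W}$, then $\mathbb E\,e^{(W(\omega)-\min W)/2}\le2^k$.*

*Proof.* Let $\omega^*$ minimize $W$. The lower bound follows from $W(\omega)\ge\min W+\frac12\|\omega-\omega^*\|^2$.

For $s\le1$, change measure to $\mathcal N(\omega^*,s^2I)$ and apply Jensen's inequality. This gives $-\ln\mathbb Ee^{-F(\zeta)}\le\min W+\Lambda s\sqrt k-k\ln s$. Take $s=1/(1+\Lambda)$.

Finally, convexity gives $W(\omega^*+y/2)-\min W\le\frac12(W(\omega^*+y)-\min W)$. Negate, exponentiate and integrate over $y$. ∎

In this section, let $n'=(2\ell+3)n$ and define
$$\phi(\theta)=\max_{x\in\mathcal K}\Big\{\langle\theta,x\rangle-\frac S2\|x\|^2\Big\},\qquad\Phi(\theta)=-\ln\int e^{-W_\theta(\omega)}\frac{d\omega}{(2\pi)^{n'/2}}.$$
Write $x^*=\nabla\phi(\theta)$ for the maximizer. The function $\Phi$ is convex by Prékopa's theorem. Also define the nonnegative, even, convex function
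$$V_\theta(\chi)=\sum_\tau p_\tau\phi(\theta+\tau\chi)-\phi(\theta)+\frac\mu2\|\chi\|^2.$$

By the minimax theorem, for $p>0$,
$$\min_w\Big\{h(p\theta+\sqrt{Sp}\,w)+\tfrac12\|w\|^2\Big\}=p\,\phi(\theta),$$
with minimizer $w=-\sqrt{Sp}\,x^*$. So the minimum of $W_\theta$ for fixed $\chi$ is $\phi(\theta)+V_\theta(\chi)$. Its overall minimum is $\phi(\theta)$, attained at $\omega_0^*=0$ and $\omega^*_\tau=-\sqrt{Sp_\tau}\,x^*$. Lemma 5 now gives, under $\pi_\theta$,
$$\phi\le\Phi\le\phi+\nu,\qquad\|V_\theta(\chi)\|_{(\ell)}=O(n'),\qquad\|\omega-\omega^*\|_{(\ell)}=O(\sqrt{n'}).\tag{6}$$

The next lemma says that the segment $m\pm v$ is short and that $\chi$ is dual to it.

**Lemma 6.** *Given $\theta$, we have $\mathbb Em=\nabla\Phi(\theta)$ and $\mathbb E[\chi(3v+\mu\chi)^\top]=I$. Typically,*
$$V_\theta(\chi)\le\nu,\qquad\|m-x^*\|\le\delta,\qquad\|v\|\le\delta.\tag{7}$$

*Proof.* Every configuration visited in step 2 has law $\pi_\theta$. Differentiating $\Phi$ gives the first identity. The second is the integration by parts formula $\mathbb E[\omega_0(\nabla_{\omega_0}W_\theta)^\top]=I$. The bound on $V_\theta$ follows from (6).

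Let $\gamma=1/(4\ell S)$ and $N=\lceil1/\gamma\rceil$. After $k$ steps, let $\tilde\omega^k$ be the part of $\omega-\omega^*$ in the moving coordinates, and let
$$e^k=\big(\sqrt{Sp_\tau}\,(a(z_\tau)-x^*)\big)_\tau.$$
The gradient of $W_\theta$ in these coordinates is $e^k+\tilde\omega^k$.

In the first half of a Gibbs step, the increment has mean zero. In the second half, the gradient of the conditional log-density has mean zero. Therefore
$$X_k=e^k+\tilde\omega^k+(\tilde\omega^k-\tilde\omega^{k-1})/\gamma$$
are martingale differences.

By stationarity, the increment in each half of a step has law $\mathcal N(0,\gamma I)$. With $\|e^k\|\le2\sqrt S$ and (6), this gives $\|X_k\|_{(\ell)}=O(\sqrt{n'/\gamma})$. Now
$$\frac1N\sum_ke^k=\frac1N\sum_kX_k-\frac1N\sum_k\tilde\omega^k-\frac{\tilde\omega^N-\tilde\omega^0}{\gamma N}.$$
By (1) and (6), the norm of this vector is typically $O(\sqrt{\ell n'})\le\sqrt\nu$. That is, $\sum_\tau p_\tau\|\bar a_\tau-x^*\|^2\le\delta^2$, which bounds both $m-x^*$ and $v$. ∎

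Fix $u\in\mathcal K$. Put $\varrho=\|x^*-u\|$ and $A=\langle\theta-Sx^*,x^*-u\rangle$, and note that $A\ge0$ by optimality of $x^*$. For every $y$,
$$\phi(\theta)-\langle\theta,y\rangle+\frac S2\|y\|^2=\langle\theta-Sx^*,x^*-y\rangle+\frac S2\|y-x^*\|^2.\tag{8}$$

The following lemma takes the place of self-concordance.

**Lemma 7.** *Suppose $V_\theta(\chi)\le\nu$. Then:*

*(a) $\chi^\top\nabla^2\Phi(\theta+\lambda\chi)\chi\le\Gamma$ whenever $|\lambda|\le\frac12$.*

*(b) $|\langle\chi,\nabla\Phi(\theta)-u\rangle|\le A+O(\nu+\sqrt{\nu S}\,\varrho)$.*

*Proof.* Let $b(s)=\phi(\theta+s\chi)-\phi(\theta)-s\langle\chi,x^*\rangle$. It is convex, nonnegative and zero at $0$. Since $|\tau|\ge1$, we have $b(1)+b(-1)\le2V_\theta(\chi)$, and so
$$0\le b(s)\le2\nu\qquad(|s|\le1).\tag{9}$$

(a) Let $\theta'=\theta+\lambda\chi$, and let $\chi'$ be drawn under $\pi_{\theta'}$. Its density is proportional to $e^{-Q}$, where
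$$Q(\chi')=\sum_\tau\psi_\tau(\theta'+\tau\chi')+\frac\mu2\|\chi'\|^2,\qquad\psi_\tau(y)=-\ln\mathbb E\,e^{-h(p_\tau y+\sqrt{Sp_\tau}\zeta)}.$$
Each $\psi_\tau$ is smooth and convex, with bounded first and second derivatives. Lemma 5 gives $V_{\theta'}\le Q-\phi(\theta')\le V_{\theta'}+\nu$.

Differentiate $\Phi$ twice and drop the negative covariance term. Then use $\tau^2\ge1$ and integrate by parts:
$$\nabla^2\Phi(\theta')\preceq\mathbb E\sum_\tau\nabla^2\psi_\tau(\theta'+\tau\chi')\preceq\mathbb E\nabla^2Q(\chi')=\mathbb E\big[\nabla Q(\chi')\nabla Q(\chi')^\top\big].$$

For any $w$, the point $\chi'\pm w/\ell$ is a convex combination of $q\chi'$ and $\pm qw$. Hence
$$|\langle\nabla Q(\chi'),w\rangle|\le\ell\max_\pm\big(Q(\chi'\pm w/\ell)-Q(\chi')\big)\le\ell\big(\nu+V_{\theta'}(q\chi')+V_{\theta'}(qw)\big).$$

Multiplication by $q$ shifts each scale $q^j$ to the next one, whose weight is half as large. Bounding the last scale by the Lipschitz property of $\phi$, we get
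$$V_{\theta'}(q\chi')\le2V_{\theta'}(\chi')+O(2^{-\ell}\|\chi'\|).$$
By (6), this has second moment $O(\nu^2)$.

Now take $w=\chi/6$. Since $|\lambda+\tau q/6|\le1$, inequality (9) gives
$$V_{\theta'}(qw)=\sum_\tau p_\tau b(\lambda+\tau q/6)-b(\lambda)+\frac\mu2\|qw\|^2\le3\nu.$$
Thus $\chi^\top\nabla^2\Phi(\theta')\chi=O(\ell^2\nu^2)\le\Gamma$.

(b) For $0<s\le1$, the point $y=x^*+s(u-x^*)$ lies in $\mathcal K$. So $\phi(\theta\pm\chi)\ge\langle\theta\pm\chi,y\rangle-\frac S2\|y\|^2$. With (8) and (9), this gives
$$|\langle\chi,u-x^*\rangle|\le\frac{2\nu}s+A+\frac{sS\varrho^2}2.$$
The best $s$ yields $A+O(\nu+\sqrt{\nu S}\varrho)$. Finally, convexity of $\Phi$ together with (6) and (9) gives
$$\pm\langle\chi,\nabla\Phi(\theta)-x^*\rangle\le b(\pm1)+\nu\le3\nu.\qquad∎$$

Consider one epoch and condition on $\theta$. Let $g_t=\nabla f_t(x^*)$ and $g=\sum_tg_t$, and let $D=\sum_td_t$ and $D'=\sum_td'_t$.

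**The feedback.** Condition also on steps 1–2, with (7) in force. Then $\mu\|\chi\|\le\sqrt{2\mu\nu}\le\delta$, and every possible play is within $3\delta$ of $x^*$. Smoothness gives
$$|\mathbb Ed_t-\langle g_t,v\rangle|\le2\delta^2,\qquad|\mathbb Ed'_t-\langle g_t,\mu\chi\rangle|\le3\delta^2.\tag{10}$$

We also have $|\mathbb Ed_t|\le\delta$, $|\mathbb Ed'_t|\le\sqrt{2\mu\nu}$, $|d_t|\le4$ and $|d'_t|\le\sqrt{2/\epsilon}$. Since $\epsilon\ge S/L$, inequality (1) shows that typically $|D|,|D'|\le2\delta L$. It follows that $\eta|Z|\le\frac14$. Moreover,
$$\mathbb E[D'^2]\le2L^2\mu\nu+2L=\tilde O(nL).\tag{11}$$

**The loss.** Smoothness and strong convexity give
$$f_t(y_t)-f_t(u)\le\langle g_t,y_t-u\rangle+\tfrac92\delta^2-\tfrac\alpha2\varrho^2.$$
Given the past, $y_t$ has mean $m+\frac12\lambda_tv-\epsilon\delta m$. Use (10) to replace $\langle g_t,v\rangle$ by $d_t$, apply Lemma 2, and remove the conditioning on steps 1–2. We get
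$$\begin{aligned}\mathbb E\sum_t\big(f_t(y_t)-f_t(u)\big)\le{}&\langle g,\nabla\Phi(\theta)-u\rangle-\frac{\mathbb ED^2}{16\delta L}+\frac5\delta\\&+L\Big(\epsilon\delta+6\delta^2-\frac\alpha2\varrho^2\Big).\end{aligned}\tag{12}$$

**The potential.** Let $\mathcal P(\theta)=\Phi(\theta)-\langle\theta,u\rangle+\frac S2\|u\|^2$. By (6) and (8),
$$\mathcal P(\theta)\ge A+\frac S2\varrho^2\ge0,\qquad\mathcal P(Sy)\le\frac S2\|y-u\|^2+\nu\quad(y\in\mathcal K).\tag{13}$$

The next iterate is
$$\theta^+=(1-\kappa)\Big(\theta-\frac{\eta Z}{1-\kappa}\chi\Big)+\kappa Sm.$$
Apply convexity of $\mathcal P$, Lemma 7(a), inequality (13) and the bound $\|m-u\|\le\varrho+\delta$. Typically,
$$\mathcal P(\theta^+)-\mathcal P(\theta)\le-\eta Z\langle\chi,\nabla\Phi(\theta)-u\rangle+\Gamma\eta^2Z^2-\kappa A+O\big(\kappa(\nu+\sqrt{\nu S}\varrho)\big).$$

By (10), the conditional mean of $Z$ differs from $\langle g,3v+\mu\chi\rangle$ by at most $9L\delta^2=\kappa/\eta$. Lemmas 6 and 7(b) therefore give
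$$\mathbb E\big[Z\langle\chi,\nabla\Phi(\theta)-u\rangle\big]\ge\langle g,\nabla\Phi(\theta)-u\rangle-\frac\kappa\eta\big(A+O(\nu+\sqrt{\nu S}\varrho)\big).$$
The terms in $A$ cancel, leaving
$$\langle g,\nabla\Phi(\theta)-u\rangle\le\frac{\mathcal P(\theta)-\mathbb E\mathcal P(\theta^+)}\eta+\eta\Gamma\,\mathbb EZ^2+O\big(L\delta^2(\nu+\sqrt{\nu S}\varrho)\big).\tag{14}$$

**Summation.** We have $Z^2\le18D^2+2D'^2$ and $18\eta\Gamma\le1/(16\delta L)$. So the bettor's gain in (12) pays for the $D^2$ term in (14).

By (11) and the choice of parameters,
$$2\eta\Gamma\,\mathbb E[D'^2]+\frac5\delta+L\epsilon\delta=\tilde O(L\eta n^3/r^2).$$
By the AM–GM inequality, the last term of (14) is at most $\frac\alpha4L\varrho^2+O(L\nu^3/(\alpha S))$. Also, typically $\varrho^2\ge\frac12\|m-u\|^2-\delta^2$. Hence the expected regret of the epoch against $u$ is at most
$$\frac{\mathcal P(\theta)-\mathbb E\mathcal P(\theta^+)}\eta-\frac{\alpha L}8\,\mathbb E\|m-u\|^2+L\cdot\tilde O\Big(\frac{\eta n^3}{r^2}+\frac{n^3}{\alpha S}\Big).$$

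Sum over epochs, use (13) at both ends, and apply Jensen's inequality to $\bar m$. Substituting $\eta=r/(\alpha\sqrt T)$ and $S=\alpha\eta T/8$ proves the theorem. ∎

## 6 Further Related Work

Self-concordant barriers entered bandit learning with Abernethy et al. (2008). When matrices are allowed, $\sqrt T$ regret is possible for all convex losses (Bubeck et al., 2017). Bakhtiari et al. (2026) obtain $\tilde O(n^{3/2}\sqrt T)$. He and Zhang (2026) obtain this rate, after preprocessing, with a gauge oracle and $O(n^2)$ time and memory per round. Batching can lower the amortized time of such methods at the price of a larger power of $n$ in the regret, but it does not lower their memory. Blanchard (2024) shows that subquadratic memory is a real restriction for convex feasibility.

Online Frank–Wolfe is due to Hazan and Kale (2012). Weibel et al. (2026) and Aggarwal (2026) prove $\Omega(T^{3/4})$ lower bounds for one oracle call per round. Those bounds are worst-case over the dimension and so are consistent with ours. For linear bandits, Lévy et al. (2025) and Wei (2026) obtain $\sqrt T$ regret with perturbed leaders.

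Several of our tools have earlier sources.

- Garber and Kretzu (2020) introduced epochs into projection-free BCO.
- Lemma 2 is an instance of the relation between regret and guaranteed reward (McMahan and Streeter, 2012).
- Solve is averaged stochastic approximation (Polyak and Juditsky, 1992), and is related to the matrix geometric resampling of Neu and Olkhovskaya (2020).
- The Gibbs step is the proximal sampler of Lee et al. (2021). Its implementation in Appendix A follows Gopi et al. (2022).
- The telescoping in Lemma 6 is the mechanism behind herding (Welling, 2009).
- Our discount $\kappa$ offsets errors for poor comparators, as the increasing learning rates of Bubeck et al. (2017) do.
- Algorithm 3 uses the warm restarts of Hazan and Kale (2014).

## 7 Conclusion

The $T^{2/3}$ and $\sqrt T$ rates associated with Dikin ellipsoids can be attained on every convex body with nearly linear memory and one linear optimization per round on average. The results are theoretical and concern expected regret against an oblivious adversary. We do not prove that $2/3$ is the best exponent for smooth losses under these resource limits. The dependence on $n$ in Theorem 3 is worse than that of Hazan and Levy, and reducing it is a natural next step.

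## Appendix A: Implementation of the Sampling Steps

**Lemma 8.** *Let $F$ be convex and $\Lambda$-Lipschitz on $\mathbb R^k$, with $1\le\Lambda,k\le T^{O(1)}$. Let $\pi\propto e^{-F-\|\cdot\|^2/2}$ and $\gamma=1/(4\ell\Lambda^2)$.*

*(a) A Gibbs step of size $\gamma$ can be simulated within negligible total variation using $O(\ell)$ evaluations of $F$ and $O(k)$ memory.*

*(b) After $\lceil\ell/\gamma\rceil+1$ steps from $0$, the law is within negligible total variation of $\pi$.*

*Proof.* (a) Given $c$, the target is the Gaussian $\mathcal N(\frac c{1+\gamma},\frac\gamma{1+\gamma}I)$ reweighted by $e^{-F}$. Draw $\omega',\omega''$ independently from this Gaussian and put $X=F(\omega'')-F(\omega')$. Accept $\omega'$ with probability $\min\{1,e^{X-1}\}$.

Since $X$ is symmetric, a trial succeeds with probability at least $1/(2e)$. So $6\ell$ trials typically suffice, and we return the last proposal if they all fail.

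Weighting by $e^{X-1}$ without the minimum would give exactly the target law. Gaussian concentration gives $\Pr(X>s)\le e^{-\ell s^2}$. The mass removed by the minimum is therefore
$$\mathbb E(e^{X-1}-1)_+\le\int_1^\infty e^{s-1-\ell s^2}\,ds\le e^{-\ell}.$$

(b) The conditional laws for two centers $c,c'$ are $(1+1/\gamma)$-strongly log-concave, and their log-density ratio has constant gradient $(c-c')/\gamma$. By the Talagrand and log-Sobolev inequalities, their 2-Wasserstein distance is at most $\|c-c'\|/(1+\gamma)$. Each Gibbs step thus contracts the distance to $\pi$ by the factor $1/(1+\gamma)$.

The initial distance is $O(\Lambda+\sqrt k)$ by Lemma 5, so it is negligible after $\lceil\ell/\gamma\rceil$ steps. Adding $\mathcal N(0,\gamma I)$ in the next step turns a Wasserstein distance $w$ into total variation at most $w/\sqrt\gamma$. ∎

In Algorithm 2, $F=\sum_\tau h(z_\tau)$ takes $O(\ell)$ oracle calls to evaluate. We may take $\Lambda^2=10/\mu\ge9/\mu+S$ in step 1, and $\Lambda^2=S$ in step 2. An epoch therefore makes $O(\ell^4/\mu)=O(L/\ell)\le L/2$ calls and stores $O(n\ell)$ numbers. The implemented and exact algorithms can be coupled to agree in all epochs except with negligible probability.

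## Appendix B: Proof of Theorem 3

Let $u$ minimize $\sum_{t\le T}f_t$ over $\mathcal K$. Complete the run containing round $T$ with the losses $\frac\alpha2\|x-u\|^2$. These satisfy our assumptions and can only increase the regret against $u$.

Let $x^{(k)}$ be the starting point of run $k$, and put
$$E_k=\frac{\alpha2^k}{16}\,\mathbb E\|x^{(k)}-u\|^2.$$
If $2^k\ge T_0$, Theorem 2 bounds the expected regret of run $k$ by $E_k-E_{k+1}+\tilde O(n^32^{k/2}/(\alpha r))$. If $2^k<T_0$, it is at most $E_k-E_{k+1}+3\cdot2^k$.

Summing over the runs with $2^k\le T$ gives the regret bound. These runs have total length less than $2T$, so they make at most $T$ oracle calls. The time and memory bounds follow from Appendix A. ∎
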